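# Three Levels Suffice and Two Do Not: Generic Identification of Treatment Effects under Coupled Biases with a Stable First Stage

Claude

*Autonomous unpublished manuscript*

## Abstract

When an unmeasured confounder affects treatment, outcome and sample selection, confounding bias and collider bias are coupled. A recent proposal addresses this with one instrument for treatment and one for selection, assuming homogeneous effects and separable logistic selection. We show that these assumptions do not identify the effect when the selection instrument has finitely many levels. We then determine how many levels are needed when the treatment instrument is informative about the confounder.

Our model has a binary treatment, a continuous outcome with smooth densities, and a bounded continuous confounder. The first stage is unknown but stably invertible. Selection depends on the confounder and the outcome through a smooth scalar index and an unknown link with a monotone ratio. If the true link is curved, as logit and probit are, three levels identify both potential outcome distributions for a residual set of outcome densities and indices. Homogeneity is not needed, and the selected units alone suffice when the law of the instruments is known. With two levels and treatment overlap, the average effect is unidentified on an open dense set, even if the link is a known logistic one and the unselected units are recorded. We also give explicit identified families, and a root-$n$ asymptotically normal estimator at almost every parameter of a discrete logistic version. Both use records of the unselected units.

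## 1 Introduction

Observational studies often face two biases together. An unmeasured variable $U$ affects the treatment $T$ and the outcome $Y$, and the outcome is seen only when a selection indicator $S$, itself affected by $T$ and $Y$, equals one. An Instrumental Variable (IV) $Z$ addresses the first problem (Angrist et al., 1996). A Selection IV (SIV) $V$ addresses the second (Sun et al., 2018). The biases are *coupled* when $U$ also affects $S$.

The paper *Identification and Estimation of Treatment Effects under Coupled Confounding and Collider Biases*, cited below as [DDIV], asks whether an IV and an SIV together resolve this problem. In its example, $T$ is cram school attendance, $Y$ is a grade, $U$ is willingness to learn, $Z$ is advertising, and $V$ is an incentive to report the grade. It first uses $V$ to remove collider bias through a logistic model. It then uses $Z$ to remove confounding through effect homogeneity.

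Incentives usually have only a few levels, and in that case the first step fails (Proposition 2.3). Averaging a logistic model over $U$ destroys the restriction that makes it identifiable.

We use the instruments in the opposite order, exploiting the fact that the same $U$ drives treatment and selection. Changing $Z$ changes which types $u$ receive treatment. The data therefore reveal the selected outcome densities of the types up to an unknown linear remixing. With three incentive levels, these densities form vectors in $\mathbb R^3$ that lie on a two-dimensional cone. We prove that, generically, no remixing other than a relabelling and rescaling of types keeps them on a cone, even on a different one. This recovers the confounder, which can then serve as a shadow variable for the unknown link. With two levels the cone is an open subset of $\mathbb R^2$, and remixing cannot be detected.

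The contributions are as follows. The first two assume a smooth model, scalar-index selection and a stable first stage (Assumptions 2.1, 2.2 and 2.4).

- **Three levels suffice.** For a curved link and a residual set of outcome densities and indices, the potential outcome laws are identified from the selected sample and the law of the instruments (Theorem 3.1). The link, the first stage and the dimension of $U$ are unknown, and effects may be heterogeneous.
- **Two levels do not.** Under treatment overlap, the average effect is unidentified on an open dense set, even with a known logistic link and records of the unselected units (Theorem 3.6).
- **Explicit models and estimation.** When the unselected units are recorded, we verify identification for explicit exponential-family models (Proposition 4.1). In a discrete logistic model with $m$ latent types and more than $m$ values of both $Y$ and $Z$, we obtain root-$n$ asymptotic normality at almost every parameter (Theorem 3.7).

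## 2 Preliminaries

### 2.1 Problem Setup

We condition on observed covariates and omit them. The variables $Z$ and $V$ are the subsets $\mathbf D_t$ and $\mathbf D_s$ of the IV set in [DDIV], and we take this split as known. The treatment is binary, and $V\in\{1,2,3\}$ unless stated otherwise. The IV has full support in an open Euclidean set $\mathcal Z$, and every level of $V$ has positive probability given $Z$. "Smooth" means $C^\infty$.

**Assumption 2.1. Valid Instruments.** The confounder $U$ has law $P$ on a compact box $\mathcal U\subset\mathbb R^d$ of unknown dimension $d\ge1$, and is independent of $(Z,V)$. The treatment satisfies $\mathbb P(T=1\mid U,Z,V)=e(Z,U)$, and $Y=Y(T)$. Given $U$, each potential outcome $Y(t)$ is independent of $(T,Z,V)$. Its conditional density $f_t(y\mid u)$ is positive and smooth on $\mathcal U\times\mathbb R$.

The targets are the densities $\int f_t(y\mid u)P(du)$ of $Y(0)$ and $Y(1)$. They determine the quantile effects and, when it exists, the Average Treatment Effect (ATE). We consider two sampling schemes.

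- **Full records.** We observe $(Z,V,T,S,SY)$ for every unit, as in [DDIV].
- **Selected sample.** We observe $(Z,V,T,Y)$ given $S=1$. The law of $(Z,V)$ is known, for example by design. Nothing else is known about the unselected units, including their number.

### 2.2 Selection Instrumental Variable

**Assumption 2.2. Index Selection.** There are smooth functions $h_t:\mathcal U\times\mathbb R\to\mathbb R$ and $G_{t,v}:\mathbb R\to(0,1]$ such that
$$\mathbb P(S=1\mid U,Z,V=v,T=t,Y)=G_{t,v}\big(h_t(U,Y)\big),$$
and $G_{t,2}/G_{t,1}$ is strictly monotone.

We call $\gamma_t=(G_{t,1},G_{t,2},G_{t,3})$ the *link*. It is *logistic* if $G_{t,v}(s)=\operatorname{expit}(q_{t,v}+s)$ with $q_{t,1},q_{t,2},q_{t,3}$ distinct. This is the selection model of [DDIV, Assumption 3.2]. For logistic links we write $x_v=e^{-q_{t,v}}$ and $w=e^{-h_t}$, so that the selection probability is $1/(1+x_vw)$.

A link $\gamma$ is *curved* if, for every nonzero $n\in\mathbb R^3$, the function $n\cdot\gamma$ has at most two zeros counted with multiplicity. Logistic links are curved because the numerator of $n\cdot\gamma$ is a nonzero polynomial of degree at most two in $e^{-s}$. Probit links with distinct shifts are also curved. There $n\cdot\gamma'$ is a positive function times a combination of three exponentials, and $n\cdot\gamma$ vanishes at $-\infty$, so Rolle's theorem applies.

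A finite SIV is not enough by itself, even with a known logistic link.

**Proposition 2.3.** *For any finite number of levels of $V$ and any distinct shifts $q_{t,v}$, there are two models that satisfy Assumptions 2.1, 2.2, 2.4, 3.1 and 3.2 of [DDIV], have the same law of full records, and have different ATEs.*

The proof is in Appendix B.1. Thus [DDIV, Theorem 3.3], whose statement does not restrict the support of $V$, fails for finite instruments. The proof given there considers continuous instruments only.

### 2.3 Instrumental Variable

We add the requirement that $Z$ be informative about $U$. Fix $z_0\in\mathcal Z$ and define the first-stage operator
$$A\varphi(z)=\int\{e(z,u)-e(z_0,u)\}\,\varphi(u)\,P(du).$$
Fix also, for the whole model class, a locally convex space $\mathcal F$ of continuous functions on $\mathcal Z$. The main choice is $\mathcal F=C^\infty(\mathcal Z)$.

**Assumption 2.4. Stable First Stage.** The operator $A$ is continuous from $C^\infty(\mathcal U)$ to $\mathcal F$. For every compact $K$ in the interior of $\mathcal U$, there is a continuous seminorm $\|\cdot\|$ on $\mathcal F$ such that $\|\varphi\|_{C^1(K)}\le\|A\varphi\|$ for all smooth $\varphi$.

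For $\mathcal F=C^\infty(\mathcal Z)$, this says that $A$ is injective and that inverting it loses finitely many derivatives. It is a form of mild ill-posedness (Hall and Horowitz, 2005). Neither $A$ nor the number of derivatives is known.

For example, let $T=\mathbf 1\{\iota(Z)+U+\varepsilon>0\}$ with scalar $Z$ and $U$ and independent noise $\varepsilon$. Suppose $\iota$ is smooth with $\iota'>0$, and $U$ has a density $p\in C^\infty(\mathbb R)$ that is positive inside $\mathcal U$. The derivative of $A\varphi$ with respect to $\iota$ is $\mathbb E[(\varphi p)(-\iota-\varepsilon)]$. Assumption 2.4 then holds in each of the following cases.

- The noise is zero, or Laplace of unknown scale, and the range of $\iota$ contains $-\mathcal U$. A differential operator inverts the convolution.
- The noise has an unknown compactly supported law with $|\mathbb E e^{i\xi\varepsilon}|\ge c(1+|\xi|)^{-k}$ for some $c,k>0$, and the range of $\iota$ contains the support of $-U-\varepsilon$. Fourier inversion gives the bound.

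## 3 Theory

### 3.1 Identification

A *model* is any specification that satisfies Assumptions 2.1, 2.2 and 2.4. Two models are *equivalent* if they give the same observed law. A model is *identified* if every equivalent model, marked with tildes, admits a continuous surjection $\tau:\tilde{\mathcal U}\to\mathcal U$ with
$$\tau_*\tilde P=P,\qquad \tilde f_t(\cdot\mid\tilde u)=f_t(\cdot\mid\tau(\tilde u))\quad(t=0,1).\tag{1}$$
So the law of the confounder and the outcome laws given the confounder are determined up to labelling. In particular, the laws of $Y(0)$ and $Y(1)$ are determined.

To state genericity, let $\Theta$ be the set of pairs $\theta=(a,h)$ of smooth functions on $\mathcal U\times\mathbb R$ such that:

- every partial derivative of positive order is bounded;
- $\inf\partial_yh>0$;
- $\int(1+|y|)e^{a(u,y)}dy<\infty$ for every $u$.

The pair $\theta$ specifies the density $f(y\mid u)\propto e^{a(u,y)}$ and the index $h$. Its neighbourhoods consist of perturbations that are small in a uniform $C^k$ norm. The space $\Theta$ is locally a Fréchet space and hence a Baire space. A set is *residual* if it contains a countable intersection of open dense sets, so residual sets are dense.

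**Theorem 3.1.** *Fix $\mathcal U$ and curved links $\gamma_0,\gamma_1$ as in Assumption 2.2. There is a residual set $\mathcal G\subset\Theta^2$ such that every model with these links and with $(\theta_0,\theta_1)\in\mathcal G$ is identified from the selected sample.*

The same set $\mathcal G$ works for every stable first stage. Competing models may have other links, first stages and confounder dimensions. Their links need not be curved, and their densities and indices need not lie in $\Theta$.

The theorem follows from conditions that can be checked on an individual model. Define the *kernel*
$$b_t(u,y)=f_t(y\mid u)\,\gamma_t\big(h_t(u,y)\big)\in\mathbb R^3 .$$
A *distribution* is a continuous linear functional on $C^\infty(\mathcal U)$. For a distribution $\ell$, let $\ell b(y)\in\mathbb R^3$ be the result of applying $\ell$ to each coordinate of $b(\cdot,y)$.

**Definition 3.2. Rigidity.** A kernel $b$ is *rigid* if, whenever $\ell$ and $\lambda$ are linearly independent distributions with
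$$\det\big[\ell b(y),\ \lambda b(y),\ \partial_y\ell b(y)\big]=0\quad\text{for all }y,\tag{2}$$
the distribution $\ell$ is a multiple of a point mass.

Here $\ell b$ is a candidate remixed type, and $\lambda b$ is its derivative along a family of such types. Equation (2) must hold if the family stays on a cone.

**Definition 3.3. Completeness.** Let $H_t=h_t(U,Y(t))$. Consider continuous functions $k_t$ on the range of $h_t$ with $\mathbb E[|k_t(H_t)|\mid U=u]<\infty$ for all $u$, and put $K_t(u)=\mathbb E[k_t(H_t)\mid U=u]$. The model is *complete* if $K_t\equiv0$ implies $k_t\equiv0$ for each $t$. It is *jointly complete* if $K_0\equiv K_1$ implies that $k_0$ and $k_1$ are constant.

**Theorem 3.4.** *Consider a model whose two kernels are rigid.*

1. *If its links are logistic, it is identified from full records among all models with logistic links.*
2. *If it is complete, it is identified from full records among all models.*
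3. *If it is jointly complete, it is identified from the selected sample among all models.*

*Proof.* Stability expresses the types of an equivalent model as distributions applied to the true kernel. Rigidity forces these distributions to be multiples of point masses. The remaining freedom is a reweighting by a function of $H_t$, which normalization removes. Details are in Appendix B.2. $\square$

**Proposition 3.5.** *For curved links, the pairs $(\theta_0,\theta_1)$ that give rigid kernels and joint completeness form a residual subset of $\Theta^2$.*

The proof is in Appendix B.3. Together with Theorem 3.4(3), it proves Theorem 3.1.

### 3.2 Necessity of Three Levels

**Theorem 3.6.** *Let $V$ have two levels, and fix $\mathcal U$ and logistic links with $q_{t,1}\ne q_{t,2}$. There is an open dense set $\mathcal O\subset\Theta^2$ with the following property. If a model has these links, has $(\theta_0,\theta_1)\in\mathcal O$, and has $e$ bounded away from 0 and 1, then another model has the same links, the same law of full records, and a different ATE.*

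*Proof.* We remix the types slightly and apply the inverse remixing to the first stage. Three free coefficients let us keep both outcome densities normalized while moving the effect. Details are in Appendix B.4. $\square$

The intersection $\mathcal G\cap\mathcal O$ is residual. For logistic models in it with treatment overlap, adding a third level to $V$ turns an unidentified effect into an identified one.

### 3.3 Estimation

The same mechanism gives regular estimation when all variables are discrete. Keep the conditional independences of Section 2. Let $U$ take $m$ values, let $Y$ and $Z$ each take finitely many values and at least $m+1$, and let $V$ have three levels. Let the links be logistic with unknown shifts, normalized by $q_{t,1}=0$.

The parameter $\vartheta=(P,e,f_0,f_1,h_0,h_1,q)$ ranges over the open set $\Omega$ on which all probabilities are positive and the shifts within each arm are distinct. From $n$ independent full records, compute the cell frequencies given $(Z,V)$. Let $\hat\vartheta$ minimize their squared distance to the model probabilities over a compact subset of $\Omega$. This subset is taken to be invariant under relabelling of $U$ and to contain the true parameter in its interior.

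**Theorem 3.7.** *For Lebesgue-almost every $\vartheta\in\Omega$, the law of full records determines $\vartheta$ within $\Omega$ up to relabelling of $U$. Moreover, $\sqrt n\,\{\mathrm{ATE}(\hat\vartheta)-\mathrm{ATE}(\vartheta)\}$ converges in distribution to a centred normal law.*

The proof, in Appendix B.5, replaces rigidity by a dimension count. Effect homogeneity is again unnecessary.

## 4 Examples

A residual set need not contain any given analytic model. The following families are verified directly, without a genericity argument.

**Proposition 4.1.** *Let $d=1$ and let the link be logistic. Let $f(y\mid u)=c(u)g(y)e^{\mu(u)y}$ with $c,g,\mu$ smooth. Let $h(u,y)=u+\eta(y)$, where $\eta$ is a polynomial with positive leading coefficient. The kernel is rigid in each of the following cases.*

1. *$\deg\eta\ge2$ and $\mu'$ has no zeros.*
2. *$\eta(y)=\beta y$ with $\beta>3(\max\mu-\min\mu)$, and $\mu''$ has no zeros.*

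*In case 2 with $Y(t)\mid U=u\sim N(\mu(u),1)$, the completeness condition for arm $t$ also holds.*

The proof is in Appendix B.6. If both arms are of these forms, then for any stable first stage, full records identify the model among all models with logistic links. If both arms are Gaussian as in case 2, full records identify it with the link unknown.

Some nonlinearity is needed for rigidity. If $\mu$ is affine and $\eta(y)=\beta y$, then (2) holds for every $\ell$ with $\lambda=\mu\ell-\beta\ell'$. Theorem 3.4 does not cover this fully linear case.

## 5 Conclusion

In smooth models with index selection and a stable first stage, three SIV levels generically resolve coupled biases for every curved link. Two levels generically fail under treatment overlap, even for a known logistic link. The third level replaces the logistic form, effect homogeneity and the records of unselected units.

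There are three main limitations. (1) Stability requires every latent determinant of the selection index to affect treatment. With $\mathcal F=C^\infty(\mathcal Z)$, it excludes severely ill-posed first stages. (2) Genericity in Theorem 3.1 is topological, and the explicit examples and the almost-everywhere result concern full records. (3) We prove no convergence rate for a continuous confounder and report no experiments.

## References

- [DDIV] Identification and estimation of treatment effects under coupled confounding and collider biases. Manuscript.
- Allman, Matias and Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*.
- Angrist, Imbens and Rubin (1996). Identification of causal effects using instrumental variables. *JASA*.
- Bartalotti, Kédagni and Possebom (2023). Identifying marginal treatment effects in the presence of sample selection. *Journal of Econometrics*.
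- Chiantini and Ciliberto (2002). Weakly defective varieties. *Transactions of the AMS*.
- Das, Newey and Vella (2003). Nonparametric estimation of sample selection models. *Review of Economic Studies*.
- d'Haultfoeuille (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*.
- Fricke, Frölich, Huber and Lechner (2020). Endogeneity and non-response bias in treatment evaluation. *Journal of Applied Econometrics*.
- Hall and Horowitz (2005). Nonparametric methods for inference in the presence of instrumental variables. *Annals of Statistics*.
- Hoyer, Janzing, Mooij, Peters and Schölkopf (2009). Nonlinear causal discovery with additive noise models. *NeurIPS 21*.
- Hu and Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*.
- Johnston, Lovitz and Vijayaraghavan (2023). Computing linear sections of varieties. *FOCS*.
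- Li, Wu, Xiong and Kuang (2024). Two-stage shadow inclusion estimation. *ICML*.
- Miao, Geng and Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*.
- Morgenstern (1954). Unendlich oft differenzierbare nicht-analytische Funktionen. *Mathematische Nachrichten*.
- Newey and McFadden (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics*, vol. 4.
- Qiu, Kovačević, Huang, Spirtes and Locatello (2026). Towards a holistic understanding of selection bias for causal effect identification. arXiv:2605.13430.
- Sun, Liu, Miao, Wirth, Robins and Tchetgen Tchetgen (2018). Semiparametric estimation with data missing not at random using an instrumental variable. *Statistica Sinica*.
- Zhang, Park, Liu, Lee, Yu, Robins and Tchetgen Tchetgen (2025). A multiplicative instrumental variable model for data missing not-at-random. arXiv:2509.22499.
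- Zuo et al. (2026). Identification and estimation of the conditional average treatment effect with nonignorable missing covariates, treatment, and outcome. arXiv:2602.19378.

## A Related Work

**Methods for selection bias.** Sun et al. (2018) identify the separable logistic model without a latent variable, even with a binary SIV. Zhang et al. (2025) allow a latent variable with a binary SIV, but require the nonresponse probability to be multiplicative in the two. Shadow variables identify outcome-dependent selection through completeness (d'Haultfoeuille, 2010), and the last step of Theorem 3.4 applies that idea to the recovered confounder. Zuo et al. (2026) use shadow variables for conditional effects under unconfounded treatment. Qiu et al. (2026) formulate identifiability under selection as a condition on classes of distributions.

**Methods for both biases.** The problem and the two-instrument design studied here come from [DDIV]. Li et al. (2024) allow both biases but exclude the edge $U\to S$. Das et al. (2003) and Fricke et al. (2020) use rich variation in the selection instrument together with additive structure in the outcome. Bartalotti et al. (2023) bound effects for always-observed units. We know of no earlier point identification result for coupled biases with a finite SIV and an unknown link.

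**Recovering latent variables.** Hu and Schennach (2008) and Allman et al. (2009) use three conditionally independent measurements, and Miao et al. (2018) use two proxies. Those arguments do not apply here, because $Y$ affects $S$ and is observed only when $S=1$. The count in Appendix B.5 is a version of the trisecant lemma (Chiantini and Ciliberto, 2002); see also Johnston et al. (2023). Hoyer et al. (2009) prove generic identification by showing that a competing model forces a differential identity. Our use of large high-order derivatives follows the classical category proof that typical smooth functions are nowhere analytic (Morgenstern, 1954).

## B Proofs

### B.1 Proof of Proposition 2.3

Let $Z$, $V$ and $U$ be independent, with $Z$ a fair coin, $V$ uniform on $K$ levels and $U$ uniform on $[0,1]$. Let $\mathbb P(T=1\mid Z,V,U)=(1+Z)/3$. Let $Y$ be binary and independent of $(U,Z,V)$ given $T$. Homogeneity and the instrument conditions then hold. Keep the control arm fixed, with any logistic selection model having the given shifts.

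In the treated arm, choose distinct $w_0,\dots,w_K>0$ and expand in partial fractions:
$$\frac{\prod_{v=1}^K(1-x/x_v)}{\prod_{j=0}^K(1+xw_j)}=\sum_{j=0}^K\frac{c_j}{1+xw_j}.$$
Then $\sum_jc_j=1$, and $\sum_jc_j/(1+x_vw_j)=0$ for every $v$. For small $\epsilon$, give $(Y,W)$ the law
$$\mathbb P(Y=y,\,W=w_j\mid T=1)=\frac1{2K+2}+(2y-1)\epsilon c_j .$$
This is achieved by taking $W=e^{-h_1(U,Y)}$ to be the conditional quantile function of $W$ given $Y$, evaluated at $U$. With selection probability $1/(1+x_vW)$, the observed law does not depend on $\epsilon$. However, $\mathbb E[Y(1)]=1/2+\epsilon$. $\square$

### B.2 Proof of Theorem 3.4

Write $e_1=e$ and $e_0=1-e$. The densities of $(T=t,Y=y,S=1)$ given $Z=z$ and the three levels of $V$ form the vector
$$N_t(z,y)=\int e_t(z,u)\,b_t(u,y)\,P(du).$$
It is continuous in each argument. An equivalent model therefore satisfies $\tilde N_t=\kappa N_t$ everywhere, for some constant $\kappa>0$. Subtracting the values at $z_0$ gives, coordinate by coordinate,
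$$\tilde A\,\tilde b_t(\cdot,y)=\kappa A\,b_t(\cdot,y).\tag{3}$$
With full records, we also have $\kappa=1$ and $\tilde A1=A1$.

For a rigid kernel $b$, the coordinates of the functions $b(\cdot,y)$, $y\in\mathbb R$, span a dense subspace of $C^\infty(\mathcal U)$. Otherwise, by the Hahn–Banach theorem, some $\lambda\ne0$ would annihilate them. Then (2) would hold for every $\ell$, contradicting rigidity.

**Lemma B.1.** *There are continuous maps $\tau:\tilde{\mathcal U}\to\mathcal U$ and $\sigma:\tilde{\mathcal U}\to(0,\infty)$ such that $\tilde\varphi=\sigma\cdot(\varphi\circ\tau)$ whenever $\varphi,\tilde\varphi$ are smooth and $\tilde A\tilde\varphi=\kappa A\varphi$.*

*Proof.* Let $\mathcal D$ be the space of smooth $\varphi$ for which such a $\tilde\varphi$ exists. Since $A$ and $\tilde A$ are injective, $L\varphi=\tilde\varphi$ defines an injective linear map on $\mathcal D$. By (3), $\mathcal D$ is dense. Work in one arm and drop $t$.

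For an interior point $\tilde u$, Assumption 2.4 bounds $L\varphi(\tilde u)$ and $\partial_jL\varphi(\tilde u)$ by a continuous seminorm of $A\varphi$, and hence by a continuous seminorm of $\varphi$. These functionals therefore extend to distributions $\ell$ and $\lambda_j$, with
$$\ell b=\tilde b(\tilde u,\cdot),\qquad\lambda_jb=\partial_j\tilde b(\tilde u,\cdot).$$
The vectors $\tilde b$, $\partial_j\tilde b$ and $\partial_y\tilde b$ all lie in the span of $\tilde\gamma(\tilde h)$ and $\tilde\gamma'(\tilde h)$. So $(\ell,\lambda_j)$ satisfies (2).

Let $b^\circ(u,y)$ be $b(u,y)$ divided by the first coordinate of $b(u,0)$, and define $\tilde b^\circ$ in the same way. Put
$$\mathcal B=\{\tilde u\in\tilde{\mathcal U}:\ \tilde b^\circ(\tilde u,\cdot)=b^\circ(u,\cdot)\text{ for some }u\in\mathcal U\}.$$
This set is closed because $\mathcal U$ is compact. At an interior point outside $\mathcal B$, the nonzero distribution $\ell$ is not a multiple of a point mass. By rigidity, each $\lambda_j$ is then a multiple of $\ell$, so $\nabla_{\tilde u}\tilde b^\circ=0$ there. Hence $\tilde b^\circ$ is constant in $\tilde u$ on each component $O$ of $\operatorname{int}\tilde{\mathcal U}\setminus\mathcal B$.

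No such component can exist. If $O$ is not the whole interior, it has a boundary point in $\mathcal B$, and continuity gives $O\subset\mathcal B$. If $O$ is the whole interior, the coordinates of the functions $\tilde b(\cdot,y)$ span one dimension. This contradicts the injectivity of $L$ and the density of the span of $b$.

Thus $\mathcal B=\tilde{\mathcal U}$, and $\tilde b(\tilde u,\cdot)=\sigma(\tilde u)\,b(\tau(\tilde u),\cdot)$ for some $\tau(\tilde u)$ and $\sigma(\tilde u)>0$. Density makes this pair unique. Uniqueness and compactness make $\tau$ continuous, and hence also $\sigma$. At interior points, $\ell$ and $\sigma\delta_\tau$ agree on a dense subspace and are therefore equal. The identity $L\varphi=\sigma\cdot(\varphi\circ\tau)$ extends to the boundary by continuity. $\square$

By the lemma and (3), $\tilde b_t=\sigma\cdot(b_t\circ\tau)$ in both arms. Substitute this into $\tilde N_t=\kappa N_t$. Density of the span of $b_t$ gives $\tau_*(\sigma\tilde e_t(z,\cdot)\tilde P)=\kappa e_t(z,\cdot)P$. Summing over $t$,
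$$\tau_*(\sigma\tilde P)=\kappa P.\tag{4}$$
Since $A$ is injective, $P$ has full support. The range of $\tau$ is closed, so (4) shows that $\tau$ is onto.

Let $R_t=G_{t,2}/G_{t,1}$. Comparing coordinates of the kernels gives $\tilde R_t(\tilde h_t(\tilde u,y))=R_t(h_t(\tau(\tilde u),y))$. Therefore
$$k_t=\frac{G_{t,1}}{\tilde G_{t,1}\circ\tilde R_t^{-1}\circ R_t}$$
is well defined, positive and continuous on the range of $h_t$. With $u=\tau(\tilde u)$,
$$\tilde f_t(y\mid\tilde u)=\sigma(\tilde u)\,f_t(y\mid u)\,k_t(h_t(u,y)),\qquad \mathbb E[k_t(H_t)\mid U=u]=1/\sigma(\tilde u).\tag{5}$$
The second equation is the integral of the first.

**Part 3.** By (5) and joint completeness, $k_0$ and $k_1$ are constant and equal to $1/\sigma$. Total mass in (4) gives $\sigma=\kappa$, and (1) follows.

**Part 2.** The lemma applied to $\varphi=\tilde\varphi=1$ gives $\sigma=1$. Completeness applied to $k_t-1$ gives $k_t=1$, and (1) follows.

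**Part 1.** Again $\sigma=\kappa=1$. In either arm, equality of the kernels reads
$$\frac{1+\tilde x_v\tilde w}{\tilde f}=\frac{1+x_vw}{f}\quad\text{for all }v.$$
Hence $x_v=c+c'\tilde x_v$ with $c=(f/\tilde f-1)/w$. The $\tilde x_v$ are distinct, so $c$ is determined by $x$ and $\tilde x$ alone and does not depend on $(\tilde u,y)$. Thus $\tilde f=f/(1+cw)$. Both densities integrate to one and $w>0$, so $c=0$. $\square$

### B.3 Proof of Proposition 3.5

Given $r\ge2$, $M>0$ and $y_0$, we use bumps
$$\omega(y)=M\delta^r\chi_r\big((y-y_0)/\delta\big),$$
where $\chi_r\in C_c^\infty(\mathbb R)$ equals $y^r/r!$ near zero. The derivatives of $\omega$ of order below $r$ vanish at $y_0$, and $\omega^{(r)}(y_0)=M$. For fixed $M$, $\|\omega\|_{C^{r-1}}\to0$ as $\delta\to0$.

**A residual property.** Multiplying a kernel by a positive smooth function of $u$ preserves rigidity, so take $b=e^a\gamma(h)$. Put $B=(b,h)$. For $\zeta=(\alpha,\beta)\in C^\infty(\mathcal U)^2$, define at $y=y_0$
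$$b_\zeta=e^a\{\alpha\gamma(h)+\beta\gamma'(h)\},\qquad B_\zeta=(b_\zeta,\beta).$$
Let $O(y_0,\zeta,j)$ be the set of $\theta$ for which some $r\ge2$ and $M>0$ satisfy
$$\big\|M^{-1}\partial_y^rB(\cdot,y_0)-B_\zeta\big\|_{C^j}<\frac1j,\qquad M>j\,3^r\Big(1+\max_{i<r}\|\partial_y^iB(\cdot,y_0)\|_{C^j}\Big)^3.\tag{6}$$
This set is open. To see that it is dense, take a $C^k$ neighbourhood of $\theta$, put $r=k+2$, and add $\zeta(u)\omega(y)$ to $\theta$. At $y_0$, the lower derivatives of $B$ are unchanged and $\partial_y^rB$ increases by $MB_\zeta$. Choose $M$ large and then $\delta$ small.

Intersect these sets over rational $y_0$, pairs $\zeta$ of polynomials with rational coefficients, and $j\ge1$. We show that every $\theta$ in this residual set is rigid. Let $\ell,\lambda$ be independent distributions satisfying (2), and put $n(y)=\ell b(y)\times\lambda b(y)$.

**Case 1: $n$ is nonzero on an open interval $I$.** Take a rational $y_0\in I$ and $r,M$ from (6). Differentiate (2) $r-1$ times at $y_0$. The only term containing a derivative of order $r$ is $n(y_0)\cdot\ell(\partial_y^rb)$. Since $\ell$ and $\lambda$ have finite order, the other terms sum to $O(M/j)$. Dividing by $M$ and letting $j\to\infty$ gives
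$$n(y_0)\cdot\ell(b_\zeta)=0 .$$
By density of polynomials, this holds for all smooth $\zeta$.

With $p=n(y_0)\cdot\gamma$, this says that $p(h)\ell=p'(h)\ell=0$ at $y_0$. So on the support of $\ell$, the value of $h(\cdot,y_0)$ is a multiple zero of $p$. Because the link is curved, there is only one such zero $s_0$, and $p''(s_0)\neq0$. Factoring $s-s_0$ out of $p'$ gives $(h(\cdot,y_0)-s_0)\ell=0$.

Fix $\varphi_0$ with $\ell(\varphi_0)=1$. For every smooth $\varphi$, we obtain
$$\ell(h(\cdot,y)\varphi)=\ell(\varphi)\,\ell(h(\cdot,y)\varphi_0)$$
at rational $y\in I$, and hence on all of $I$. Differentiating $r$ times and using (6) again gives $\ell(\beta\varphi)=\ell(\varphi)\ell(\beta\varphi_0)$ for all smooth $\beta$ and $\varphi$. Taking $\varphi=1$ shows that $\ell(1)\ne0$ and $\ell(\beta\varphi_0)=\ell(\beta)/\ell(1)$. So $\ell/\ell(1)$ is a nonzero multiplicative functional on $C^\infty(\mathcal U)$, and is therefore a point evaluation.

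**Case 2: $n\equiv0$.** If $\ell b\equiv0$, then (6) gives $\ell(b_\zeta)=0$ for all $\zeta$, so $\ell=0$. We can therefore choose a rational $y_0$ with $\ell b(y_0)\ne0$. After subtracting a multiple of $\ell$ from $\lambda$, we may assume $\lambda b(y_0)=0$. Differentiating $n\equiv0$ a total of $r$ times and using (6) gives
$$\ell b(y_0)\times\lambda(b_\zeta)=0\quad\text{for all }\zeta.$$
For every $\nu\perp\ell b(y_0)$, it follows that $(\nu\cdot\gamma(h))\lambda=(\nu\cdot\gamma'(h))\lambda=0$. At any point of the support of $\lambda$, the vectors $\gamma$ and $\gamma'$ are then parallel. Some nonzero vector is orthogonal to $\gamma,\gamma',\gamma''$ there, which is impossible for a curved link. So $\lambda=0$, contradicting independence. Only Case 1 occurs, and $b$ is rigid.

**Joint completeness.** Let $\rho_t(s\mid u)$ be the conditional density of $H_t$. It equals $f_t/\partial_yh_t$ evaluated at the solution $y$ of $h_t(u,y)=s$. By the definition of $\Theta$, every derivative of $\log\rho_t$ of positive order is bounded. Also, $\log\rho_t$ depends continuously on $\theta_t$ in the uniform norm.

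Let $u_*$ be the centre of $\mathcal U$, and put $\|g\|_t=\sup_s|g(s)|/\rho_t(s\mid u_*)$. The map $u\mapsto\rho_t(\cdot\mid u)$ is smooth in this norm. For $\chi\in C_c^\infty(\mathbb R)$ with $\int\chi=0$ and $j\ge1$, consider the pairs $(\theta_0,\theta_1)$ for which finitely many $c_i$ and $u_i$ satisfy
$$\Big\|\sum_ic_i\rho_1(\cdot\mid u_i)-\chi\Big\|_1+\Big\|\sum_ic_i\rho_0(\cdot\mid u_i)\Big\|_0<\frac1j.\tag{7}$$
These pairs form an open set.

For density, keep $h_1$ and replace $\rho_1$ by $\rho_1+\omega(u)\chi(s)$, where $\omega$ is a bump in the first coordinate of $u$, centred at $u_*$. This adds $\log\{1+\omega\,\chi(h_1)/\rho_1(h_1\mid u)\}$ to $a_1$. The added term has compact support and is small in $C^{r-1}$ for small $\delta$. At $u_*$, the $r$-th derivative in that coordinate, divided by $M$, is $\chi+O(1/M)$ for the new $\rho_1$ and $O(1/M)$ for $\rho_0$. Taking $M$ large and replacing the derivative by a difference quotient gives (7).

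If $K_0\equiv K_1$, then (7) implies
$$\Big|\int k_1\chi\Big|\le\frac1j\,\mathbb E\big[|k_0(H_0)|+|k_1(H_1)|\ \big|\ U=u_*\big].$$
Intersect over $j$ and over the derivatives $\chi$ of a countable dense family of test functions. On the resulting residual set, $k_1$ has zero distributional derivative and is constant. Exchanging the arms gives the same conclusion for $k_0$. $\square$

### B.4 Proof of Theorem 3.6

**Remixing.** In either arm, put $g=f/\{(1+x_1w)(1+x_2w)\}$. Then
$$b=(g+x_2gw,\ g+x_1gw),\qquad f=g+(x_1+x_2)gw+x_1x_2gw^2 .$$
For $\theta\in\Theta$, the derivatives of $\log g$ and $\log w$ in $u$ are bounded uniformly in $y$. So if a signed measure $\ell$ is close to a point mass in total variation, then $\tilde g=\ell(g)$ and $\tilde w=\ell(gw)/\ell(g)$ are positive. With the same link, they give the kernel $\tilde b=\ell b$ and the positive function
$$\tilde f=\ell(f)-W_\ell,\qquad W_\ell=x_1x_2\Big\{\ell(gw^2)-\frac{\ell(gw)^2}{\ell(g)}\Big\}.$$
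Restoring the arm, define
$$\Psi(\ell)=\Big(\int W_{0,\ell}\,dy,\ \int W_{1,\ell}\,dy,\ \int y\,(W_{1,\ell}-W_{0,\ell})\,dy\Big).$$
This vanishes at point masses. Let $u_*$ be the centre of $\mathcal U$. The derivative of $W_{t,\ell}$ at $\delta_{u_*}$ in the direction $\delta_u-\delta_{u_*}$ is $f_t(y\mid u)D_t(u,y)$, where
$$D_t(u,y)=\frac{x_1x_2\,\{w(u,y)-w(u_*,y)\}^2}{(1+x_1w(u,y))(1+x_2w(u,y))}$$
is computed in arm $t$ and is bounded. Let $\psi(u)\in\mathbb R^3$ be the corresponding derivative of $\Psi$. Define $\mathcal O$ as the set of $(\theta_0,\theta_1)$ for which the vectors $\psi(u)$ span $\mathbb R^3$.

**The set $\mathcal O$ is open and dense.** Openness follows from dominated convergence. For density, fix three distinct interior points $u_i\ne u_*$. Perturb $h_0$ and $h_1$ so that no $D_t(u_i,\cdot)$ vanishes identically. These functions do not involve $f_t$, and they decay exponentially as $y\to+\infty$.

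The vector $\psi(u_i)$ is linear in the pair $f_0(\cdot\mid u_i),f_1(\cdot\mid u_i)$. This linear map is onto $\mathbb R^3$ when restricted to smooth compactly supported perturbations of integral zero. Indeed, suppose $(\nu_0,\nu_1,\nu_2)$ is orthogonal to its image. Then $(\nu_0-\nu_2y)D_0(u_i,y)$ and $(\nu_1+\nu_2y)D_1(u_i,y)$ are constant in $y$. Their decay makes both constants zero, so $\nu=0$. Arbitrarily small perturbations localized near the points $u_i$ therefore make the three vectors $\psi(u_i)$ independent.

**The second model.** Take a model as in the theorem. Since $P$ has full support, we can condition it on three small interior balls to obtain probability measures $\lambda_i$ for which the vectors $\int\psi\,d\lambda_i$ are independent. For $c\in\mathbb R^3$, put
$$\ell_{u,c}=\delta_u+\sum_ic_i(\lambda_i-\delta_u).$$
The map $(u,c)\mapsto\Psi(\ell_{u,c})$ is smooth near $(u_*,0)$, because all its differentiated integrands are bounded by multiples of $(1+|y|)\sum_tf_t(y\mid u_*)$. It vanishes at $c=0$, and its derivative in $c$ is invertible at $(u_*,0)$.

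Let $\chi\ge0$ be a nonzero smooth function supported close to $u_*$. For small $\epsilon\neq0$, the implicit function theorem gives a smooth $c(u)=O(\epsilon)$, vanishing off the support of $\chi$, such that
$$\Psi(\ell_{u,c(u)})=(0,0,\epsilon\chi(u)).$$
Set $L\varphi(u)=\ell_{u,c(u)}(\varphi)$. Then $L1=1$, the functions $\tilde f_t(\cdot\mid u)$ are smooth positive densities, and $\tilde b_t=Lb_t$.

The operator $L$ is multiplication by $1-\bar c$, where $\bar c=\sum_ic_i$, plus a term of rank at most three and size $O(\epsilon)$. Solving a $3\times3$ linear system gives
$$L^{-1}\varphi=\frac{\varphi}{1-\bar c}+\sum_id_i\,\lambda_i\Big(\frac{\varphi}{1-\bar c}\Big),$$
with smooth functions $d_i=O(\epsilon)$. Define measures $Q_{t,z}$ by
$$\int\varphi\,dQ_{t,z}=\int(L^{-1}\varphi)\,e_t(z,\cdot)\,dP .$$
Their densities with respect to $P$ are $e_t(z,\cdot)+O(\epsilon)$, uniformly in $z$, and so are positive. The sum $\tilde P=Q_{0,z}+Q_{1,z}$ has mass one and does not depend on $z$. Put $\tilde e(z,\cdot)=dQ_{1,z}/d\tilde P$.

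The new first-stage operator $\tilde A=AL^{-1}$ is continuous. It is stable because $\|\varphi\|_{C^1(K)}\le C\|L^{-1}\varphi\|_{C^1(K')}$, where $K'$ is the union of $K$ and the three closed balls. By construction $\tilde N_t=N_t$, and the law of $T$ given $Z$ is unchanged. So full records have the same law.

Finally, let $\Delta(u)=\int y(f_1-f_0)(y\mid u)\,dy$. Then $\tilde\Delta=L\Delta-\epsilon\chi$, and
$$\widetilde{\mathrm{ATE}}=\mathrm{ATE}-\epsilon\int\chi\,d\tilde P\ne\mathrm{ATE}.\qquad\square$$

### B.5 Proof of Theorem 3.7

Let $J\ge m+1$ be the number of outcome values. For almost every $\vartheta$, the matrix $A$ has rank $m$, and the coordinates of $b_t(\cdot,y)$ span $\mathbb R^m$ in each arm. For an equivalent $\tilde\vartheta$, equation (3) then shows that $\tilde A$ and $A$ have the same column space. Thus $A=\tilde AL$ with $L$ invertible, $\tilde b_t=Lb_t$, and $L1=1$.

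Work in one arm. The reciprocals of the coordinates of $\tilde b$ are affine in $\tilde x_v$. Writing $\tilde x_2=\rho\tilde x_1+(1-\rho)\tilde x_3$, we get $Q_\rho(\tilde b)=0$, where
$$Q_\rho(\xi)=\rho\,\xi_2\xi_3+(1-\rho)\,\xi_1\xi_2-\xi_1\xi_3 .$$
So each row $c$ of $L$ satisfies
$$Q_\rho\Big(\sum_uc_u\,b(u,y)\Big)=0\quad\text{for all }J\text{ values of }y.\tag{8}$$

Fix the true shifts, and temporarily drop the normalization of $f$. For each $y$, the vector $(f(y\mid u),w(u,y))_u$ ranges over $(0,\infty)^{2m}$. Suppose $c$ has two nonzero entries. A curved link has different planes $\operatorname{span}(\gamma,\gamma')$ at different points, so $\sum_uc_ub(u,y)$ covers an open subset of $\mathbb R^3$. Each equation in (8) is therefore a nontrivial rational equation, whose solution set has dimension at most $2m-1$.

Up to the scale of $c$, the pair $(c,\rho)$ ranges over a set of dimension $m$. The values of $(f,w)$ for which (8) has such a solution thus form a semialgebraic set of dimension at most
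$$m+J(2m-1)<2mJ .$$
This set is null. It is invariant under rescaling each $f(\cdot\mid u)$, so it remains null after normalization.

For almost every $\vartheta$, each row of $L$ therefore has one nonzero entry. Since $L$ is invertible and $L1=1$, it is a permutation matrix. After relabelling, Part 1 of Appendix B.2 gives $\tilde f=f$ and $\tilde x_v\tilde w=x_vw$. The normalization $x_1=\tilde x_1=1$ then determines $w$ and $x$. Since the kernels span $\mathbb R^m$, $N_t$ determines $e_tP$, and hence $P$ and $e$.

The cell probabilities are analytic on each component of $\Omega$. Suppose their Jacobian were rank deficient on a set of positive measure. It would then be deficient on a whole component, and the constant rank theorem would give fibres of positive dimension on an open set. This contradicts identification, so the Jacobian has full column rank almost everywhere.

At an identified parameter with full rank, compactness gives consistency of $\hat\vartheta$ up to labels. The implicit function theorem, applied to the first-order conditions, makes the relabelled minimizer a smooth function of the cell frequencies near their limit. The central limit theorem and the delta method complete the proof, as usual for minimum distance estimators (Newey and McFadden, 1994). $\square$

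### B.6 Proof of Proposition 4.1

The positive factors $c(u)$ and $g(y)$ do not affect rigidity. We may therefore take the coordinates of $b$ to be $e^{\mu(u)y}/(1+x_ve^{-u-\eta(y)})$. Let $\ell,\lambda$ be independent distributions satisfying (2). Write $\mu_+=\max\mu$ and $\mu_-=\min\mu$.

**Separating the two roles of $y$.** For $k\ge0$, put $\Lambda_k(y)=\ell(e^{\mu y-ku})$ and
$$c_k(y)=\big(\Lambda_k(y),\ \lambda(e^{\mu y-ku}),\ \Lambda_k'(y)-k\eta'(y)\Lambda_k(y)\big),\qquad p_y(\xi)=\sum_{k\ge0}(-\xi)^kc_k(y).$$
For small $\xi$, let
$$D(y,\xi)=\det\big[p_y(x_1\xi),\,p_y(x_2\xi),\,p_y(x_3\xi)\big]=\sum_{N\ge0}C_N(y)\,\xi^N .$$
Expanding $b$ as a geometric series turns (2) into $D(y,e^{-\eta(y)})=0$ for large $y$.

Each $C_N$ is an entire function of exponential type. Since $\ell$ and $\lambda$ have finite order, there is a constant $C$ such that, for $y\ge0$,
$$|C_N(y)|\le C^{N+1}(1+y)^Ce^{3\mu_+y},\qquad|C_N(-y)|\le C^{N+1}(1+y)^Ce^{-3\mu_-y}.$$
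Suppose $N$ is the least index with $C_N\not\equiv0$. The identity $D(y,e^{-\eta(y)})=0$ then gives
$$|C_N(y)|=O\big((1+y)^Ce^{3\mu_+y-\eta(y)}\big)\quad\text{as }y\to+\infty.$$
In both cases of the proposition, $C_N(y)C_N(-y)$ therefore decays exponentially on the real line, so its Fourier transform is analytic. By the Paley–Wiener theorem, that transform also has compact support. Hence the product vanishes identically, a contradiction. So $D(y,\cdot)\equiv0$ for every real $y$.

**Linear dependence.** For each $y$, the three coordinates of $p_y$ are linearly dependent. Otherwise, after an invertible linear change, they would have distinct orders $k_1,k_2,k_3$ at zero. The lowest coefficient of $D(y,\cdot)$ would then be a nonzero multiple of $\det[x_v^{k_i}]$, which is nonzero by Descartes' rule of signs.

The coordinates of $c_k(y)$ are the values at $e^{-ku}$ of the three distributions
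$$e^{\mu y}\ell,\qquad e^{\mu y}\lambda,\qquad\mu e^{\mu y}\ell-\eta'(y)\,(e^{\mu y}\ell)',$$
where the last prime is the distributional derivative in $u$. Polynomials in $e^{-u}$ are dense in $C^\infty(\mathcal U)$, so these distributions are dependent. With $E=\operatorname{span}(\ell,\lambda)$, it follows that
$$\mu\ell-\eta'(y)\,\ell'-y\,\eta'(y)\,\mu'\ell\in E\quad\text{for all }y.\tag{9}$$

No nonzero compactly supported distribution satisfies $\ell'=\phi\ell$ with $\phi$ smooth. Indeed, after extending $\phi$ to $\mathbb R$, the distribution $e^{-\int\phi}\ell$ would be constant and compactly supported. We use this fact twice in each case.

*Case 1.* The polynomials $1$, $\eta'$ and $y\eta'$ are linearly independent, so (9) gives $\mu\ell,\ \ell'\in E$. By the fact above, $\ell$ and $\ell'$ form a basis of $E$, and the coefficient of $\ell'$ in $\mu\ell$ is zero. Thus $(\mu-\alpha)\ell=0$ for some constant $\alpha$. Since $\mu'$ has no zeros, $\ell$ is a multiple of a point mass.

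*Case 2.* Now (9) gives $\mu\ell-\beta\ell',\ \mu'\ell\in E$. By the same fact, $\ell$ and $\mu\ell-\beta\ell'$ form a basis of $E$, and $(\mu'-\alpha)\ell=0$ for some constant $\alpha$. Since $\mu''$ has no zeros, $\ell$ is a multiple of a point mass.

**Completeness.** In the Gaussian case, $H_t\mid U=u\sim N(u+\beta\mu(u),\beta^2)$. Because $\mu''\ne0$, the mean covers a nondegenerate interval. If $K_t\equiv0$, the two-sided Laplace transform of $k_t(s)e^{-s^2/(2\beta^2)}$ converges absolutely and vanishes on an interval. Hence $k_t\equiv0$. $\square$
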